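\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator*{\argmin}{arg\,min}

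\title{A short proof of the linear convergence of Proximal-Tracking\\
for nonsmooth distributed optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal-Tracking is a constant-step method of Falsone and Prandini
\cite{FP2022} for consensus optimization with nonsmooth costs and local
constraints. Yuan and Xiao \cite{YX2026} proved that it converges linearly
under strong convexity and calmness, by establishing the metric subregularity
of a primal-dual mapping. In this paper we obtain their theorem directly from
one step of the iteration. The proof needs neither that subregularity result
nor a prior convergence theorem. The assumptions and the error measure are
unchanged, and the contraction factor is improved: it no longer depends on the
smallest eigenvalue of the mixing matrix.
\end{abstract}

%------------------------------------------------------------------------
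\section{Introduction}\label{sec:intro}

In distributed optimization, the agents of a network minimize a sum of private
costs while exchanging messages only with their neighbors. We consider the
consensus version of this task, in which the costs may be nonsmooth and every
agent has its own constraint set. Early projected subgradient schemes
\cite{NOP2010} used diminishing steps. Exact convergence with a constant step
is achieved by EXTRA \cite{EXTRA}, its proximal variants \cite{PGEXTRA} and
gradient tracking \cite{DIGing}, among others. Falsone and Prandini
\cite{FP2022} combined tracking with proximal minimization. The resulting
method, Proximal-Tracking, allows any positive step and needs no smoothness.

Linear rates for such methods are usually obtained in one of two ways. For
smooth costs, one keeps the strong convexity term in a descent inequality and
bounds the multiplier error through the Lipschitz continuity of the gradient.
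This is done for ADMM in \cite{SLYWY2014,DY2016} and for EXTRA in
\cite{EXTRA}. For nonsmooth costs, one combines a descent inequality based on
monotonicity alone with the metric subregularity of the optimality mapping, as
in \cite{Leventhal,LFP2019,GZb}.

Yuan and Xiao \cite[Theorem 8]{YX2026} followed the second route to prove an
explicit $Q$-linear rate for Proximal-Tracking under strong convexity and
calmness. Theirs is the only proof of this result that we know. Its main part,
\cite[Lemma 7]{YX2026}, derives metric subregularity by solving two coupled
inequalities for the primal and dual errors. The proof also passes between two
norms and invokes the convergence theorem of \cite{FP2022}.

In this paper, we show that the first route works without smoothness and
avoids all three of these steps. The key is a residual that pairs the
\emph{new} subgradient with the \emph{old} multiplier. Expanding two squares
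shows that the squared distance to the solution set decreases by at least a
weighted sum of the squares of this residual and of the primal error. Calmness
bounds the remaining distance by the same two quantities, and the
Cauchy--Schwarz inequality gives the rate. The reformulation of the algorithm,
the error measure, the calmness condition and its use to bound a multiplier
error are taken from \cite{YX2026}, and the overall strategy is that of
\cite{SLYWY2014,DY2016,EXTRA}. Our contribution is the one-step argument that
joins them, and the better constant. Only elementary linear algebra and convex
analysis are used without proof.

Section \ref{sec:prel} describes the problem and the algorithm. Section
\ref{sec:rate} proves the rate and compares the argument with that of
\cite{YX2026}.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, and $\|v\|_M^2:=\iprod{v}{Mv}$ for a positive definite
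matrix $M$. The distance to a set is $\dist(v,\Omega):=\inf_{u\in\Omega}\|v-u\|$,
which is $+\infty$ if $\Omega$ is empty. The function $\mathcal{I}_Z$ equals
$0$ on $Z$ and $+\infty$ elsewhere. The symbols $\partial$, $\otimes$ and
$\mathbf{1}_N$ stand for the convex subdifferential, the Kronecker product and
the all-ones vector of $\bR^N$. The identity matrices of orders $n$ and $Nn$
are $I_n$ and $I$.

%------------------------------------------------------------------------
\section{Preliminaries}\label{sec:prel}

The setting, including the four assumptions, is that of \cite{YX2026}.

\subsection{Problem formulation and assumptions}

A network of $N\ge2$ agents is to solve
\begin{equation}\label{eq:prob}
\min_{z\in\bR^n}\ \sum_{i=1}^N\phi_i(z),\qquad \phi_i:=f_i+\mathcal{I}_{Z_i},
\end{equation}
where the cost $f_i:\bR^n\to\bR$ and the set $Z_i\subseteq\bR^n$ are private to
agent $i$.

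\begin{assumption}\label{as:convex}
Every $f_i$ is convex and lower semicontinuous, every $Z_i$ is closed and
convex, and Problem \eqref{eq:prob} has an optimal solution
$z^*\in\bigcap_iZ_i$.
\end{assumption}

The agents communicate over a graph $\mathcal{G}$ with weight matrix
$\mathcal{W}=(w_{ij})\in\bR^{N\times N}$, whose entries are positive on the
edges (self-loops included) and zero elsewhere.

\begin{assumption}\label{as:graph}
$\mathcal{G}$ is a connected undirected graph, and $\mathcal{W}$ is a
symmetric, positive definite, doubly stochastic matrix.
\end{assumption}

The eigenvalues of $\mathcal{W}$ then lie in $(0,1]$. Let
$\underline{\lambda}$ be the smallest one, and put
\[
W:=\mathcal{W}\otimes I_n,\qquad P:=I-W,\qquad M:=2W-W^2=I-P^2\succ0.
\]
Since $\iprod{\bv}{P\bv}=\frac12\sum_{i,j}w_{ij}\|v_i-v_j\|^2$ and
$\mathcal{G}$ is connected, $\Null(P)$ is the consensus subspace
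$\{\mathbf{1}_N\otimes z: z\in\bR^n\}$. The spectral gap $\sigma\in(0,1)$ is
the smallest positive eigenvalue of $P$. Diagonalizing $W$ and using
$\lambda^4\le2\lambda-\lambda^2$ on $[0,1]$, we have for all $\bv\in\bR^{Nn}$
\begin{equation}\label{eq:W}
\|P\|\le1,\qquad \sigma\dist(\bv,\Null(P))\le\|P\bv\|,\qquad
\|W^2\bv\|\le\|\bv\|_M .
\end{equation}

\subsection{Proximal-Tracking}

Fix $c>0$. Starting from $z_i^0=g_i^0=q_i^0=0$, agent $i$ computes, for
$k=0,1,\ldots$,
\begin{subequations}\label{eq:alg}
\begin{align}
\xi_i^k&=\textstyle\sum_jw_{ij}z_j^k,\qquad \iota_i^k=\sum_jw_{ij}g_j^k,\\
z_i^{k+1}&=\argmin_{z\in\bR^n}\Bigl\{\phi_i(z)+\iprod{\iota_i^k-q_i^k}{z}
 +\tfrac1{2c}\|z-\xi_i^k\|^2\Bigr\},\label{eq:alg-z}\\
q_i^{k+1}&=\tfrac1c(\xi_i^k-z_i^{k+1})+q_i^k-\iota_i^k,\label{eq:alg-q}\\
g_i^{k+1}&=\iota_i^k+q_i^{k+1}-q_i^k.\label{eq:alg-g}
\end{align}
\end{subequations}

\subsection{Compact form of Proximal-Tracking}

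Let $\bz^k,\bg^k,\bq^k\in\bR^{Nn}$ be the stacked local vectors. Put
$\bphi(\bz):=\sum_i\phi_i(z_i)$, so that
$\partial\bphi(\bz)=\prod_i\partial\phi_i(z_i)$. Equations \eqref{eq:alg-q} and
\eqref{eq:alg-g}, together with the optimality condition of \eqref{eq:alg-z},
give for all $k\ge0$
\begin{equation}\label{eq:compact}
c\bg^{k+1}=W\bz^k-\bz^{k+1},\qquad
\bq^{k+1}-\bq^k=\bg^{k+1}-W\bg^k,\qquad
\bq^{k+1}\in\partial\bphi(\bz^{k+1}).
\end{equation}

%------------------------------------------------------------------------
\section{Convergence rate analysis}\label{sec:rate}

Two elementary lemmas precede the theorem. Define the multipliers and the
primal-dual iterates by
\[
\by^k:=\sum_{t=0}^kP\bz^t,\qquad \bx^k:=(\by^k,\bz^k).
\]
The first lemma is the EXTRA-type identity of \cite[Lemma 4]{YX2026};
recursions of this form also appear in \cite{PGEXTRA,GZa}.

\begin{lemma}\label{lem:extra}
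Under Assumptions \ref{as:convex} and \ref{as:graph}, every $k\ge0$ satisfies
\[
c\bq^{k+1}+P\by^k=W^2\bz^k-\bz^{k+1}.
\]
\end{lemma}

\begin{proof}
For $k=0$ both sides equal $-\bz^1$. When the index passes from $k-1$ to
$k\ge1$, by \eqref{eq:compact} the left side changes by
\begin{align*}
c(\bg^{k+1}-W\bg^k)+P^2\bz^k
&=(W\bz^k-\bz^{k+1})-W(W\bz^{k-1}-\bz^k)+(I-W)^2\bz^k\\
&=(W^2\bz^k-\bz^{k+1})-(W^2\bz^{k-1}-\bz^k),
\end{align*}
which is the change of the right side.
\end{proof}

The linear rate requires two further assumptions.

\begin{assumption}\label{as:strong}
There is $\mu>0$ such that every $f_i$ is $\mu$-strongly convex.
\end{assumption}

The solution $z^*$ is then unique. Put $\bz^*:=\mathbf{1}_N\otimes z^*$ and
$\cQ^*:=\partial\bphi(\bz^*)\cap\Range(P)$. Adding the strong convexity
inequalities of $\bphi$ at $\bz$ and at $\bz^*$ gives
\begin{equation}\label{eq:mono}
\iprod{\bq-\bq^*}{\bz-\bz^*}\ge\mu\|\bz-\bz^*\|^2
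\qquad\text{for all }\bq\in\partial\bphi(\bz),\ \bq^*\in\cQ^*.
\end{equation}

\begin{assumption}\label{as:calm}
For some $\ell\ge0$, $\varrho\ge0$ and $\delta\in(0,+\infty]$,
\begin{equation}\label{eq:calm}
\dist(\bq,\cQ^*)\le\ell\|\bz-\bz^*\|+\varrho\dist(\bq,\Range(P))
\end{equation}
whenever $\bq\in\partial\bphi(\bz)$ and $\|\bz-\bz^*\|\le\delta$.
\end{assumption}

This assumption forces $\cQ^*\neq\emptyset$. Indeed, $\partial\bphi(\bz^*)$
contains the nonempty set $\prod_i\partial f_i(z^*)$, and the right side of
\eqref{eq:calm} is finite.

As in \cite{YX2026}, for $\bx=(\by,\bz)$ let
\[
F(\bx):=\begin{bmatrix}P\bz\\ M^{-1}(c\,\partial\bphi(\bz)+P\by)\end{bmatrix},
\qquad \|\bx\|_A^2:=\|\by\|^2+\|\bz\|_M^2,
\]
and let $\dist_A$ be the distance in the norm $\|\cdot\|_A$. The error to be
estimated is
\[
D_k:=\dist_A(\bx^k,F^{-1}(0)).
\]
We use $F$ only to name its zero set, which the second lemma describes (compare
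\cite[Lemma 5]{YX2026}).

\begin{lemma}\label{lem:sol}
Under Assumptions \ref{as:convex}--\ref{as:calm}, the set
$\cY^*:=\{\by:-P\by\in c\cQ^*\}$ is nonempty and closed,
$F^{-1}(0)=\cY^*\times\{\bz^*\}$, and
\begin{equation}\label{eq:gap}
\sigma\dist(\by,\cY^*)\le\dist(-P\by,c\cQ^*)\qquad\text{for all }\by\in\bR^{Nn}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\cQ^*$ is a nonempty closed subset of
$\Range(P)$. A pair $(\by,\bz)$ is a zero of $F$ exactly when $P\bz=0$ and
$-P\by/c\in\partial\bphi(\bz)$. Such a subgradient is orthogonal to $\Null(P)$,
so $\bz$ minimizes $\bphi$ on $\Null(P)$, that is, $\bz=\bz^*$. This gives the
second claim. Finally, each point of $c\cQ^*$ has the form $-P\by'$, where
$\by'+\Null(P)\subseteq\cY^*$. Hence
$\sigma\dist(\by,\cY^*)\le\|P\by-P\by'\|$ by \eqref{eq:W}, and \eqref{eq:gap}
follows.
\end{proof}

The rate obtained in \cite[Theorem 8]{YX2026} is $1/(1+\theta)$, where
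\[
\theta:=\frac{2\underline{\lambda}-\underline{\lambda}^2}{\kappa^2},\qquad
\kappa^2:=C^2+\Bigl(\frac{1+\varrho+c\ell C}{\sigma}\Bigr)^2,\qquad
C:=\frac1{c\mu}+\frac{\ell}{\mu\sigma}+\sqrt{\frac{1+\varrho}{2\sigma c\mu}}.
\]
We now prove that theorem in full, together with a sharper constant.

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:convex}--\ref{as:calm} hold, and put
\[
\alpha:=\frac{1+\varrho}{\sigma},\qquad \beta:=\frac{c\ell}{\sigma},\qquad
\hat\theta:=\Bigl(\alpha^2+\frac{(1+\beta)^2}{2c\mu}\Bigr)^{-1}.
\]
Then $\bz^k\to\bz^*$, and for every $k\ge0$ with
$\|\bz^{k+1}-\bz^*\|\le\delta$,
\begin{equation}\label{eq:rate}
D_{k+1}^2\le\frac{1}{1+\hat\theta}\,D_k^2\le\frac1{1+\theta}\,D_k^2 .
\end{equation}
In particular, \eqref{eq:rate} holds for all $k\ge0$ if $\delta=+\infty$. If
$\delta<+\infty$, there is an index $k_0$ from which on
$\|\bz^k-\bz^*\|\le\delta$, and for any such index \eqref{eq:rate} holds for
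all $k\ge k_0$.
\end{theorem}

\begin{proof}
Fix $k\ge0$, let $\by^*$ be a point of $\cY^*$ nearest to $\by^k$, and put
\[
\bd:=\by^k-\by^*,\qquad \be:=\bz^{k+1}-\bz^*,\qquad \br:=c\bq^{k+1}+P\by^k .
\]
Then $\by^{k+1}-\by^*=\bd+P\be$, and $\br+\be=W^2(\bz^k-\bz^*)$ by Lemma
\ref{lem:extra}. Hence Lemma \ref{lem:sol}, \eqref{eq:W} and $M=I-P^2$ give
\begin{align}
D_k^2&=\|\bd\|^2+\|\bz^k-\bz^*\|_M^2\ \ge\ \|\bd\|^2+\|\br+\be\|^2,
\label{eq:old}\\
D_{k+1}^2&\le\|\bd+P\be\|^2+\|\be\|_M^2\ =\ \|\bd\|^2+2\iprod{P\bd}{\be}+\|\be\|^2.
\label{eq:new}
\end{align}

\emph{Step 1: descent.} We have $\br-P\bd=c(\bq^{k+1}-\bq^*)$ with
$\bq^*:=-P\by^*/c\in\cQ^*$. Subtracting \eqref{eq:new} from \eqref{eq:old} and
applying \eqref{eq:mono}, we get
\begin{equation}\label{eq:descent}
D_k^2-D_{k+1}^2\ \ge\ \|\br\|^2+2\iprod{\br-P\bd}{\be}\ \ge\
\|\br\|^2+2c\mu\|\be\|^2 .
\end{equation}
Summing over $k$ yields $2c\mu\sum_{k\ge1}\|\bz^k-\bz^*\|^2\le D_0^2$, so
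$\bz^k\to\bz^*$.

\emph{Step 2: contraction.} Suppose that $\|\be\|\le\delta$. The point $-P\by^k$
lies in $\Range(P)$, at distance $\|\br\|$ from $c\bq^{k+1}$. Therefore
\eqref{eq:gap}, the triangle inequality and \eqref{eq:calm} give
\begin{equation}\label{eq:dual}
\sigma\|\bd\|\ \le\ \|\br\|+c\dist(\bq^{k+1},\cQ^*)\ \le\
(1+\varrho)\|\br\|+c\ell\|\be\| .
\end{equation}
Also $D_{k+1}\le\|\bd\|+\|\be\|$ by \eqref{eq:new} and $\|P\|\le1$. Using
\eqref{eq:dual}, the Cauchy--Schwarz inequality and \eqref{eq:descent} in turn,
we obtain
\[
D_{k+1}^2\le\bigl(\alpha\|\br\|+(1+\beta)\|\be\|\bigr)^2
\le\hat\theta^{-1}\bigl(\|\br\|^2+2c\mu\|\be\|^2\bigr)
\le\hat\theta^{-1}\bigl(D_k^2-D_{k+1}^2\bigr).
\]
This is the first inequality in \eqref{eq:rate}.

\emph{Step 3: comparison of the constants.} We have $\alpha\ge1$ and
$C=\frac{1+\beta}{c\mu}+\sqrt{\frac{\alpha}{2c\mu}}$, so $C^2\ge\frac1{2c\mu}$
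and $C\ge\frac{1+\beta}{c\mu}$. Since
$2\underline{\lambda}-\underline{\lambda}^2\le1$, it follows that
\[
\theta^{-1}\ge\kappa^2=C^2+(\alpha+\beta C)^2\ge\alpha^2+C^2+2\beta C
\ge\alpha^2+\frac{(1+2\beta)^2}{2c\mu}\ge\hat\theta^{-1}.
\]
This is the second inequality in \eqref{eq:rate}.
\end{proof}

The $R$-linear convergence of the local estimates follows. The next bound
implies \cite[Corollary 9]{YX2026}, which treats $\delta=+\infty$, and it also
covers finite $\delta$.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{th:rate}, let $m:=D_0^2/(2c\mu\delta^2)$, with
$m:=0$ if $\delta=+\infty$. Then for all $k\ge0$,
\[
\|\bz^k-\bz^*\|\le
\frac{D_0}{\sqrt{2\underline{\lambda}-\underline{\lambda}^2}\,
(1+\hat\theta)^{(k-m)/2}} .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:descent}, the sequence $(D_j)$ is nonincreasing, and at most $m$
indices $j\ge0$ satisfy $\|\bz^{j+1}-\bz^*\|>\delta$. All other indices satisfy
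\eqref{eq:rate}, so $D_k^2\le(1+\hat\theta)^{m-k}D_0^2$. It remains to note that
$D_k^2\ge\|\bz^k-\bz^*\|_M^2\ge
(2\underline{\lambda}-\underline{\lambda}^2)\|\bz^k-\bz^*\|^2$.
\end{proof}

We end with two remarks, on the proof and on the constant.

\begin{remark}
The descent inequality of \cite[Lemma 6]{YX2026} uses only the monotonicity of
$\partial\bphi$, and the decrease it gives is $\dist_A^2(0,F(\bx^{k+1}))$. Both
the primal and the dual error must then be recovered from that one quantity.
The bound for each involves the other, which leads to the quadratic inequality
in \cite[Lemma 7]{YX2026}. In \eqref{eq:descent} the primal error is already
part of the decrease, so it never has to be estimated. Only the dual bound
\eqref{eq:dual} is left, which adapts Steps 2 and 3 of that lemma to the old
multiplier. Moreover, $P^2+M=I$ removes the weight $M$ from \eqref{eq:new}.
Thus no conversion between $\dist$ and $\dist_A$ is needed, and the factor
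$2\underline{\lambda}-\underline{\lambda}^2$ disappears from the rate.
\end{remark}

\begin{remark}
If $\ell>0$, then $\hat\theta$ is largest at $c=\sigma/\ell$, where
\[
\hat\theta^{-1}=\frac{(1+\varrho)^2}{\sigma^2}+\frac{2\ell}{\mu\sigma}.
\]
In comparison, $\theta^{-1}\ge C^2\ge\ell^2/(\mu\sigma)^2$ for every $c>0$. The
number of steps of \eqref{eq:rate} that guarantees a fixed reduction of the
error therefore grows linearly in $\ell/\mu$ instead of quadratically. We do
not claim that $\hat\theta$ is optimal.
\end{remark}

%------------------------------------------------------------------------
\end{document}
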